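\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,comma]{natbib}

\def\E{\mathbb{E}}
\def\hE{\hat{\mathbb{E}}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\NS{\operatorname{NS}}
\def\Var{\operatorname{Var}}
\def\sign{\operatorname{sign}}
\def\Maj{\operatorname{Maj}}
\def\clip{\operatorname{clip}}
\def\one{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Halfspaces Are Noise Stable in Every Ferromagnet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the uniform distribution, resampling a $\delta$ fraction of the bits changes a halfspace with probability $O(\sqrt{\delta})$ (Peres), and an intersection of $k\ge2$ halfspaces with probability $O(\sqrt{\delta\log k})$ (Kane). For a Markov random field, the corresponding noise is a short run of the Gibbs sampler. Known stability bounds for such fields deteriorate as the interactions grow.

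We prove that both bounds hold, with one absolute constant, for every distribution that satisfies the FKG lattice condition. This includes the ferromagnetic Ising model on any graph, at any temperature and in any external fields. The weights may have arbitrary signs, and the bound covers a change of label at any moment of the run. Neither rapid mixing nor positive association can replace the lattice condition.

It follows that these functions are always concentrated on the stable eigenvectors of the sampler. We exhibit a rapidly mixing ferromagnet for which polynomially many eigenvectors approximate majority, while polynomials need degree $n^{\Omega(1)}$.
\end{abstract}

\section{Introduction}

Noise stability explains why halfspaces, and many functions built from them, can be learned by regression. Its proofs use independence of the inputs, and its extensions to dependent inputs assume that the dependence is limited. This paper shows that ferromagnetic dependence can be arbitrarily strong at no cost.

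\subsection{Stability and the Gibbs Sampler}

A halfspace is a function $\sign(\sum_i w_ix_i-w_0)$ on $\{-1,1\}^n$. \citet{BKS} proved that halfspaces are uniformly stable when each bit of a uniform input is resampled with probability $\delta$. \citet{Peres} found the optimal bound $O(\sqrt\delta)$, and \citet{Kane} proved $O(\sqrt{\delta\log k})$ for intersections of $k\geq2$ halfspaces. Such bounds give Fourier concentration, and hence learning algorithms \citep{KOS04,KKMS}.

\citet{KM} proposed a version of this theory for Markov random fields. The noise is $t$ steps of the Gibbs sampler, and the eigenvectors of the sampler replace the parities. Their learning theorem applies to functions concentrated on the top eigenvectors. This raises the following question. \medskip

\noindent{\bf Question 1:} {\em Which property of a distribution makes halfspaces stable under its Gibbs sampler?}

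\subsection{The Sign of the Interactions}

Write $\NS_t(f)$ for the probability that $f$ differs at the two ends of a stationary run of length $t$. Lemma 1 of \citet{KM} states that $1-2\NS_t(f)\ge c^{t/n}$ for weighted majorities and $t\ge n$. The authors expect $\NS_t(f)$ to be small when $t\ll n$, and note that their argument does not show this. The lemma has three hypotheses: the Ising model has bounded degree, it is at high temperature, and it is ferromagnetic. The third looks like a technical convenience, and later work drops it while keeping a bound on the interactions. We ask about the opposite choice. \medskip

\noindent{\bf Question 2:} {\em Does ferromagnetism alone make halfspaces stable?} \medskip

Monotone coupling does not settle this, since a halfspace with weights of both signs is not monotone. Nor is there any decay of correlations to use.

\subsection{Our Contributions}

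\noindent{\bf Stability in Every Ferromagnet}: The answer to Question 2 is yes, at the optimal rate. In any ferromagnet, an intersection of $k$ halfspaces stays constant throughout $t$ steps of the stationary sampler, except with probability $C\sqrt{(t/n)\ln(3k)}$, where $C$ is an absolute constant (Theorem~\ref{thm:main}). One may also add pair interactions of arbitrary signs, and then the constant depends only on the operator norm of the added part.

The main obstacle is that the speed of a linear form under the sampler depends on the state, and can range over arbitrarily many scales. We show that in a ferromagnet this speed can be predicted from a random half of the spins. The reason is that the total rates of upward and downward flips are nearly equal at all scales simultaneously. \medskip

\noindent{\bf Eigenvectors and Learning}: The spectral concentration required by \citet{KM} therefore holds for these functions in every ferromagnet (Corollary~\ref{cor:spec}). If the ferromagnet also satisfies a Poincar\'e inequality under pinnings, we obtain an agnostic learning algorithm with no condition on the strength or arity of its interactions (Corollary~\ref{cor:learn}). We do not obtain an efficient learner for all ferromagnets. \medskip

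\noindent{\bf Eigenvectors Versus Polynomials}: In experiments on eleven spins, \citet{KM} found that eigenvectors usually approximate majority better than polynomials do. Theorem~\ref{thm:sep} gives a rapidly mixing ferromagnet, with many-body interactions, where $n^{O(1)}$ eigenvectors suffice but the degree must be $n^{\Omega(1)}$. So Theorem~\ref{thm:main} holds even where low-degree approximation fails.

\subsection{Related Work}

\citet{BOW} transferred stability bounds from the uniform distribution to all product distributions. The closest work to ours is that of \citet{CGMV}. For the noise that resamples a random block of sites, they transfer such bounds to Ising models, at a cost that depends on the operator norm of the interaction matrix. They also derive low-degree approximations from a Poincar\'e inequality under pinnings. Their transfer covers every class closed under restrictions. Ours concerns halfspaces and their intersections under single-site updates, and has no dependence on the ferromagnetic part of the interaction. Under weak dependence, \citet{FYYZ} learn circuits, \citet{CCZ} prove influence inequalities, and \citet{TV} prove noise sensitivity of crossings. \citet{Chang} studies anti-concentration of linear forms in Ising models.

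Several of our tools have earlier sources. Lemma~\ref{lem:fixed} is a discrete relative of Nazarov's bound on the Gaussian surface area of polytopes \citep[see][]{KOS08}. Sums of conditionally centered spins are studied by \citet{Chatterjee} and \citet{Deb}. Controlling a non-monotone function by a monotone one, as in Lemma~\ref{lem:predict}, follows \citet{Newman}. Lemma~\ref{lem:path} is the martingale decomposition of \citet{LZ}, used as in \citet{NPSS}. The simulation of a Gaussian channel by erasures in Proposition~\ref{prop:general} is an idea of \citet{CGMV}.

\section{Preliminaries}

Let $\pi$ be a distribution on $X=\{-1,1\}^n$. To \emph{update} site $i$ is to resample $x_i$ from $\pi$ given the other coordinates $x_{-i}$. The Gibbs sampler $P$ does nothing with probability $1/2$, and otherwise updates a uniformly random site. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots\ge0$, with eigenvectors $\nu_\ell$ that are orthonormal in $L^2(\pi)$. For Boolean $f$, writing $\hat f_\ell=\langle f,\nu_\ell\rangle$, we have
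\begin{equation}\label{eq:ns}
\NS_t(f)=\frac12\sum_\ell(1-\lambda_\ell^t)\hat f_\ell^2 .
\end{equation}

An \emph{intersection of $k$ halfspaces} is a function $f=\sign(\min_{j\le k}S_j)$ with each $S_j$ affine. After moving the thresholds slightly, we may assume that no $S_j$ vanishes on $X$. Throughout, $L=\ln(3k)$, and $\clip(y)$ is the point of $[-1,1]$ nearest to $y$. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Ferromagnets}

\begin{definition}[Ferromagnet]
A distribution $\pi$ is a \emph{ferromagnet} if
\[\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y)\qquad\text{for all }x,y\in X.\]
It is a \emph{$\kappa$-ferromagnet} if $\pi(x)\propto\pi_0(x)\exp(\frac12x^T\Gamma x)$, where $\pi_0$ is a ferromagnet and $\Gamma$ is a symmetric matrix whose eigenvalues lie in an interval of length $\kappa$.
\end{definition}

Ferromagnets are the case $\kappa=0$, and states of probability zero are allowed. Examples are Ising models with nonnegative couplings and arbitrary fields, random-cluster models with $q\ge1$, and all marginals of these \citep{FKG,KR}. Negating coordinates preserves halfspaces. So our results also cover the hard-core model and the antiferromagnetic Ising model on any bipartite graph.

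We use three standard facts about a ferromagnet. First, every \emph{pinning}, that is, every conditional law given some of the coordinates, is a ferromagnet. Second, increasing functions on the support are nonnegatively correlated; this is the FKG inequality \citep{FKG}. Third,
\[p_i(x)=\pi(x_i=1\mid x_{-i})\]
is increasing on the support. To see the last fact, take $x\le y$ and apply the lattice condition to $x^{i\to1}$ and $y^{i\to-1}$.

\subsection{Flip Probabilities}

For any distribution, define on its support
\[ d_i=\one\{x_i=1\}-p_i,\qquad c_i=|d_i|,\qquad v_i=p_i(1-p_i). \]
Thus $c_i(x)$ is the probability that updating site $i$ flips it. Let $\partial_ih=h(x^{i\to1})-h(x^{i\to-1})$. Conditioning on $x_{-i}$ gives
\begin{equation}\label{eq:ibp}
\E[d_ih]=\E[v_i\,\partial_ih],\qquad \E[c_i\mid x_{-i}]=2v_i,\qquad
\cE_i(h):=\E\Var(h\mid x_{-i})=\E[v_i(\partial_ih)^2].
\end{equation}
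Only edges with both ends in the support contribute, since $v_i=0$ on the others. Pinning other sites does not change $p_i$. We write $\cE_i^\mu$ when the distribution $\mu$ needs to be named.

\section{Noise Sensitivity of Halfspaces}\label{sec:main}

In this section we prove the main theorem. The supporting statements are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\pi$ be a $\kappa$-ferromagnet and let $f$ be an intersection of $k$ halfspaces. Let $X^0,X^1,\ldots$ be the Gibbs sampler with $X^0\sim\pi$. Then for every $t\ge1$,
\[
\NS_t(f)\le\Pr\big[f(X^s)\ne f(X^0)\text{ for some }s\le t\big]\le C\,e^{\kappa/2}\sqrt{\frac{t\ln(3k)}{n}} .
\]
\end{theorem}

The exponent of $t/n$ is optimal already for majority under the uniform distribution \citep[see][]{Peres}. A union bound gives $Ce^{\kappa/2}k\sqrt{t/n}$ for an arbitrary function of $k$ halfspaces.

The plan is to replace $f$ by a ramp $g=\clip(\min_ju_jS_j)$. The slopes $u_j$ should be large enough that $g$ usually equals $f$, and small enough that $g$ moves slowly.

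\subsection{Fixed Slopes}

Our first lemma holds for every distribution. It reduces both requirements to a bound on weighted sums of the $d_i$.

\begin{lemma}\label{lem:fixed}
Let $\ell_1,\ldots,\ell_k$ be affine, let $m=\min_j\ell_j$, and let $J(x)$ be an index attaining the minimum. Put
\[a_{ji}=\clip(\partial_i\ell_j),\qquad M_j=\sum_ia_{ji}d_i,\qquad N_j=\sum_ia_{ji}^2c_i.\]
Then
\[
\sum_i\cE_i(\clip(m))\le8\,\E\max_j|M_j|,\qquad
\E\big[N_J\one\{|m|\le1\}\big]\le16\,\E\max_j|M_j| .
\]
\end{lemma}

In a ferromagnet, raising $x_i$ raises $d_i$ and can only lower the other $d_j$. The $d_i$ are thus negatively dependent, and their sums are concentrated at every temperature.

\begin{lemma}\label{lem:exp}
In a ferromagnet, for all $a\in[-1,1]^n$ and $|s|\le1/4$,
\[\E\exp\Big(s\sum_ia_id_i-2s^2\sum_ia_i^2c_i\Big)\le1.\]
\end{lemma}

We call $N_j$ the \emph{activity} of $\ell_j$. Suppose that every activity were always close to a number $\rho\geq L$. Then the two lemmas would give a ramp of energy $O(\sqrt{\rho L})$ that differs from $f$ with probability $O(\sqrt{L/\rho})$. But a ferromagnet may have many phases with very different activities, so fixed slopes cannot ensure this.

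\subsection{Choosing the Slopes}

We let the slopes depend on a random half of the spins. Call $b:[0,U]\to[0,1]^n$ a \emph{weight path} if each coordinate $b_i$ is continuous and nondecreasing and $b(0)=0$. The example we need is $b_i(u)=\clip(u\,\partial_iS_j)^2$. The next lemma says that upward and downward flips balance along the whole path. It loses nothing in the number of scales that the path crosses.

\begin{lemma}\label{lem:balance}
Let $\gamma=1/200$. There is an absolute constant $\theta_0>0$ such that, for every ferromagnet and every weight path, the nonnegative variable
\[Z=\max_{u\in[0,U]}\Big(\Big|\sum_ib_i(u)d_i\Big|-\gamma\sum_ib_i(u)c_i\Big)\]
satisfies $\E e^{\theta_0Z}\le C$.
\end{lemma}

Let $H$ be a uniformly random subset of $[n]$, independent of $x\sim\pi$. Let $\cG$ be the $\sigma$-field generated by $H$ and $x_{H^c}$. Combined with the FKG inequality, Lemma~\ref{lem:balance} shows that $\cG$ predicts the activity inside $H$.

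\begin{lemma}\label{lem:predict}
There is an absolute constant $\theta>0$ with the following property. Take a ferromagnet, a weight path $b$ and $\rho>0$. Put
\[A_u=\sum_{i\in H}b_i(u)c_i,\qquad u^*=\max\{u\in[0,U]:\E[A_u\mid\cG]\le\rho\},\qquad A=A_{u^*}.\]
Then
\[\E\exp\big(\theta\,|A-\E[A\mid\cG]|\big)\le Ce^{\theta\rho/4}.\]
\end{lemma}

By continuity $u^*>0$, and $\E[A\mid\cG]=\rho$ whenever $u^*<U$. Choosing each slope in this way gives the required ramp.

\begin{proposition}\label{prop:smooth}
Let $\pi$ be a ferromagnet, $f$ an intersection of $k$ halfspaces, and $\rho\ge L$. There are functions $g_H:X\to[-1,1]$ with $fg_H\ge0$ such that
\[
\Pr_{H,x}[g_H(x)\ne f(x)]\le C\sqrt{L/\rho},\qquad
\E_H\sum_{i\in H}\cE_i(g_H)\le C\sqrt{\rho L}.
\]
\end{proposition}

A $\kappa$-ferromagnet is a mixture of ferromagnets, and this leads to the following extension. Let $\eta$ be the probability that a standard Gaussian has absolute value at least $\sqrt\kappa$, so that $1/\eta\le Ce^\kappa$.

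\begin{proposition}\label{prop:general}
Let $\pi$ be a $\kappa$-ferromagnet, $f$ an intersection of $k$ halfspaces, and $\rho\ge L$. There is a random variable $\omega$, jointly distributed with $x\sim\pi$, that determines a set $\Lambda\subseteq[n]$ and a function $g:X\to[-1,1]$ with $fg\ge0$, such that:
\begin{enumerate}
\item[(i)] $\Lambda$ is independent of $x$, and contains each site independently with probability $\eta/2$;
\item[(ii)] the law $\pi_\omega$ of $x$ given $\omega$ is $\pi$ multiplied by a function of $x_{\Lambda^c}$;
\item[(iii)] $\Pr[g(x)\ne f(x)]\le C\sqrt{L/\rho}$ and $\E\sum_{i\in\Lambda}\cE_i^{\pi_\omega}(g)\le C\sqrt{\rho L}$.
\end{enumerate}
\end{proposition}

\subsection{From Ramps to Trajectories}

We control the energy of $g$ only in the directions of $\Lambda$. This is enough, because a short run of the sampler can be placed inside $\Lambda$.

\begin{lemma}\label{lem:path}
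Let $\mu$ be any distribution on $X$, and fix sites $i_1,\ldots,i_t$. Let $X^0\sim\mu$, and obtain $X^s$ from $X^{s-1}$ by updating $i_s$ according to $\mu$. For every function $g$,
\[\E\max_{s\le t}\big(g(X^s)-g(X^0)\big)^2\le25\sum_{s=1}^t\cE^\mu_{i_s}(g).\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lazy chain makes at most $t$ updates in $t$ steps. So it suffices to treat $t$ updates at independent uniform sites. Put $\tau=t/(\eta n)$. We show that the label changes with probability at most $C\sqrt{\tau L}$, and we may assume $\tau L\le1/4$. Apply Proposition~\ref{prop:general} with $\rho=1/\tau$, and let $X^0=x$.

Call $\Lambda$ \emph{large} if $|\Lambda|\ge\eta n/4$; in that case $|\Lambda|\ge t$. By Chebyshev's inequality, $\Lambda$ fails to be large with probability at most $8/(\eta n)\le8\tau$.

Draw $t$ fresh independent uniform labels from $[n]$. If $\Lambda$ is large, map the distinct labels into $\Lambda$ by a uniformly random injection, and call the resulting sequence $i_1,\ldots,i_t$. Otherwise use the labels themselves. Given its size, $\Lambda$ is uniform, and it is independent of $x$. Hence $i_1,\ldots,i_t$ are independent uniform sites, independent of $x$. Updating them with fresh randomness gives the chain that we want.

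Condition on $\omega$, with $\Lambda$ large. Now each $i_s$ is uniform in $\Lambda$, and the sequence is independent of $X^0\sim\pi_\omega$. By (ii), updates in $\Lambda$ under $\pi$ and under $\pi_\omega$ coincide, so Lemma~\ref{lem:path} applies with $\mu=\pi_\omega$. If $g(X^0)=f(X^0)\ne f(X^s)$, then $|g(X^s)-g(X^0)|\ge1$, because $fg\ge0$. Averaging over $\omega$ and using $t/|\Lambda|\le4\tau$, the label changes with probability at most
\[
8\tau+\Pr[g(x)\ne f(x)]+100\,\tau\,\E\sum_{i\in\Lambda}\cE_i^{\pi_\omega}(g)\le C\sqrt{\tau L}.\qedhere
\]
\end{proof}

\subsection{Discussion}

Three examples show the role of the lattice condition. In each, $n\ge3$ is odd and $\Maj=\sign(\sum_ix_i)$. \medskip

\noindent{\bf Antiferromagnets}: Let $\pi(x)\propto\exp(-(\sum_ix_i)^2)$. The two middle layers, $\sum_ix_i=\pm1$, have total mass above $0.99$. From either layer, the sampler updates a majority spin with probability at least $1/4$, and then flips it with probability $1/2$. Thus $\NS_1(\Maj)\ge1/9$, after a single step. \medskip

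\noindent{\bf Rapid Mixing}: For the uniform distribution on the two middle layers, the same calculation gives $\NS_1(\Maj)\ge1/8$. The sampler is a lazy walk on the middle levels graph, which has spectral gap of order $1/n$. \medskip

\noindent{\bf Positive Association}: Spread mass $1/5$ uniformly on the middle layers, and put mass $2/5$ on each constant vector. Two nontrivial increasing events have joint probability at least $2/5$, and each has probability at most $3/5$. So the conclusion of the FKG inequality holds, yet $\NS_1(\Maj)\ge1/40$.

\section{Eigenvectors and Learning}\label{sec:learn}

\subsection{Spectral Concentration}

\begin{corollary}\label{cor:spec}
For every $\kappa$-ferromagnet, every intersection $f$ of $k$ halfspaces and every $K\ge1$,
\[\sum_{\ell:\ \lambda_\ell\le1-K/n}\hat f_\ell^2\le Ce^{\kappa/2}\sqrt{\ln(3k)/K}.\]
\end{corollary}

\begin{proof}
The sum is empty if $K>n$. Otherwise take $t=\lceil n/K\rceil\le2n/K$. Every eigenvalue in the sum has $\lambda_\ell^t\le1/e$, so the claim follows from (\ref{eq:ns}) and Theorem~\ref{thm:main}.
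\end{proof}

This supplies the concentration hypothesis in Theorem 2 of \citet{KM}. The other hypotheses of that theorem concern the chain and not the target function.

\subsection{Agnostic Learning}

A distribution satisfies the \emph{pinned Poincar\'e inequality} with constant $\alpha\in(0,1]$ if every pinning $\mu$, including the empty one, satisfies $\alpha\Var_\mu(h)\le\sum_i\cE_i^\mu(h)$ for all $h$. Let $R$ contain each site independently with probability $\delta$, and let $Th=\E_R\,\E[h\mid x_{R^c}]$. \citet{CGMV} prove that this inequality implies, for some $c_\alpha>0$ and all $\delta\in(0,1)$ and $r\ge1$,
\begin{equation}\label{eq:decay}
\langle h,Th\rangle\le(1-\delta)^{c_\alpha r^\alpha}\|h\|_2^2
\quad\text{whenever $h$ is orthogonal to all polynomials of degree below $r$.}
\end{equation}

\begin{corollary}\label{cor:learn}
Let $\pi$ be a $\kappa$-ferromagnet of full support that satisfies the pinned Poincar\'e inequality with constant $\alpha$. For $\epsilon\le1/2$, intersections of $k$ halfspaces can be agnostically learned under $\pi$ from i.i.d.\ examples, to excess error $\epsilon$, in time $n^{O(r)}$, where
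\[r=O_{\alpha,\kappa}\Big(\big(\epsilon^{-2}\ln(3k)\ln(1/\epsilon)\big)^{1/\alpha}\Big).\]
\end{corollary}

\begin{proof}
Let $\delta\le\min(\eta/2,1/L)$, and apply Proposition~\ref{prop:general} with $\rho=1/\delta$. Obtain $R$ by keeping each site of $\Lambda$ with probability $2\delta/\eta$. Given $(\omega,R,x_{R^c})$, the law of $x$ is the pinning $\mu=\pi(\cdot\mid x_{R^c})$. Since $|f-g|\le1$,
\[\Var_\mu(f)\le2\Pr_\mu[f\ne g]+\frac2\alpha\sum_{i\in R}\cE_i^\mu(g).\]
Averaging gives $\|f-Tf\|_1=1-\langle f,Tf\rangle=\E\Var_\mu(f)=O_{\alpha,\kappa}(\sqrt{\delta L})$.

Let $h$ be the component of $Tf$ orthogonal to the polynomials of degree below $r$. As $0\preceq T\preceq I$, we have $\|h\|_2^2=\langle f,Th\rangle\le\langle h,Th\rangle^{1/2}$. So (\ref{eq:decay}) gives $\|h\|_2\le\exp(-c_\alpha\delta r^\alpha/2)$. Taking $\delta$ to be a small multiple of $\epsilon^2/L$, we find that $f$ is within $L^1$ distance $\epsilon/2$ of a polynomial of the stated degree. Under this condition, $L^1$ polynomial regression learns agnostically in time $\mathrm{poly}(n^r,1/\epsilon)$ \citep{KKMS}.
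\end{proof}

\subsection{Approximation of Majority}

Without the Poincar\'e hypothesis, polynomials can fail where eigenvectors succeed. The following theorem is proved in Appendix~\ref{app:sep}.

\begin{theorem}\label{thm:sep}
For every large odd $n$ there is a ferromagnet on $\{-1,1\}^n$ such that:
\begin{enumerate}
\item[(a)] its Gibbs sampler has mixing time $\mathrm{poly}(n)$;
\item[(b)] every halfspace $f$ satisfies $\sum_{\ell>(n+1)^r}\hat f_\ell^2\le C/\sqrt r$ for all integers $r\ge1$;
\item[(c)] every polynomial $q$ of degree at most $n^{1/40}-1$ satisfies $\|q-\Maj\|_1>1/4$.
\end{enumerate}
\end{theorem}

The distribution is exchangeable, so halfspaces are already known to be learnable under it \citep{Wimmer}. The content of the theorem is the comparison between the two bases.

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:fixed}}

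Let $\psi(y)=\min(4,\max(0,2-y))$. This function is nonnegative and nonincreasing, with slope $-1$ on $[-2,2]$. Put $T_i=-\partial_i\big(\psi(m)\,a_{Ji}\big)$, where $\partial_i$ acts on $J$ as well. By (\ref{eq:ibp}),
\begin{equation}\label{eq:T}
\sum_i\E[v_iT_i]=-\E[\psi(m)M_J]\le4\,\E\max_j|M_j|.
\end{equation}

Fix an edge in direction $i$. Write $m_\pm$, $J_\pm$, $\psi_\pm$ and $a_\pm$ for the values of $m$, $J$, $\psi(m)$ and $a_{Ji}$ at the end with $x_i=\pm1$. Since $m$ is a minimum,
\[\partial_i\ell_{J_+}\le m_+-m_-\le\partial_i\ell_{J_-}.\]
Hence $\Delta=\clip(m_+-m_-)$ satisfies $a_+\le\Delta\le a_-$. It follows that all three terms in
\[
T_i=\psi_-a_--\psi_+a_+=(\psi_--\psi_+)\Delta+\psi_-(a_--\Delta)+\psi_+(\Delta-a_+)
\]
are nonnegative.

The quantity $|\partial_i\clip(m)|$ is at most $|\psi_--\psi_+|$ and at most $2|\Delta|$. So its square is at most $2T_i$, and (\ref{eq:T}) gives the first claim.

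Now suppose that $|m|\le1$ at one end of the edge, and let $a$ be the value of $a_{Ji}$ there. Then $\psi(m)\ge1$ at that end, and $|\psi_--\psi_+|\ge|\Delta|$. Therefore $T_i\ge\Delta^2+|a-\Delta|$, and
\[a^2\le\Delta^2+2|a-\Delta|\le2T_i.\]
Thus $N_J\one\{|m|\le1\}\le2\sum_ic_iT_i$. As $T_i$ does not depend on $x_i$, the right side has expectation $4\sum_i\E[v_iT_i]$. The second claim follows from (\ref{eq:T}). \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

Let $z_1,\ldots,z_n\in[-1/2,1/2]$ be all nonnegative or all nonpositive, and put $h_i=\prod_{j<i}(1+z_jd_j)$. The factors are positive, and $d_j$ is nonincreasing in $x_i$ for $j\ne i$. Hence $z_i\,\partial_ih_i\le0$ on edges of the support. By (\ref{eq:ibp}),
\[\E h_{i+1}=\E h_i+\E[v_iz_i\,\partial_ih_i]\le\E h_i,\]
so $\E h_{n+1}\le1$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $d_i^2\le c_i$, we obtain
\[\E\exp\Big(\sum_iz_id_i-\sum_iz_i^2c_i\Big)\le1.\]
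Apply this to $z_i=2s\max(a_i,0)$ and to $z_i=2s\min(a_i,0)$, and combine the two bounds by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

Define
\[D^+_u(x)=\sum_{i:\,x_i=1}b_i(u)(1-p_i(x)),\qquad D^-_u(x)=\sum_{i:\,x_i=-1}b_i(u)p_i(x).\]
Then $\sum_ib_i(u)d_i=D^+_u-D^-_u$ and $\sum_ib_i(u)c_i=D^+_u+D^-_u$. For an integer $q\ge0$, let
\[u_q(x)=\max\{u\in[0,U]:D^-_u(x)\le q\},\qquad Y_q(x)=D^+_{u_q(x)}(x).\]
We first bound the factorial moments of $Y_q$.

Suppose that $x_j=-1$, and that $x$ and $x'=x^{j\to1}$ both lie in the support. For $i\ne j$ we have $p_i(x')\ge p_i(x)$. Site $j$ contributes at most $1$ to either sum. So for every $u$,
\[D^-_u(x')\ge D^-_u(x)-1,\qquad D^+_u(x')\le D^+_u(x)+1.\]
The first inequality gives $u_q(x')\le u_{q+1}(x)$, and then the second gives $Y_q(x')\le Y_{q+1}(x)+1$. Also $\pi(x')(1-p_j(x'))=\pi(x)p_j(x)$. Hence, for any nonnegative nondecreasing $\phi$,
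\begin{align*}
\E[Y_q\,\phi(Y_q)]
&=\sum_j\sum_{x':\,x'_j=1}\pi(x')(1-p_j(x'))\,b_j(u_q(x'))\,\phi(Y_q(x'))\\
&\le\sum_x\pi(x)\,\phi(Y_{q+1}(x)+1)\sum_{j:\,x_j=-1}p_j(x)\,b_j(u_{q+1}(x))\\
&\le(q+1)\,\E\,\phi(Y_{q+1}+1).
\end{align*}
The last step is the definition of $u_{q+1}$.

Let $\phi_r(y)=\prod_{j=0}^{r-1}\max(y-j,0)$, with $\phi_0=1$. Taking $\phi(y)=\phi_{r-1}(y-1)$ gives $\E\phi_r(Y_q)\le(q+1)\,\E\phi_{r-1}(Y_{q+1})$. By induction, $\E\phi_r(Y_q)\le(q+r)^r$. Markov's inequality now gives, for integers $r\ge1$,
\begin{equation}\label{eq:tail}
\Pr[Y_q\ge q+3r]\le\Big(\frac{q+r}{q+2r}\Big)^r\le\exp\Big(-\frac{r^2}{q+2r}\Big).
\end{equation}

Let $z\ge10$, and suppose that $D^+_u-D^-_u>\gamma(D^+_u+D^-_u)+z$ for some $u$. Put $q=\lceil D^-_u\rceil$. Then
\[Y_q\ge D^+_u>(1+\gamma)(q-1)+z\ge q+3r_q,\qquad\text{where }r_q=\Big\lfloor\frac{\gamma q+z-2}3\Big\rfloor\ge\frac{\gamma q+z}6.\]
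As $q+2r_q\le8r_q/\gamma$, we have $r_q^2/(q+2r_q)\ge\gamma(\gamma q+z)/48$. The map $x\mapsto-x$ preserves the class of ferromagnets and exchanges $D^+$ with $D^-$, so the opposite deviation is handled in the same way. Summing (\ref{eq:tail}) over $q$,
\[\Pr[Z>z]\le2\sum_{q\ge0}e^{-\gamma(\gamma q+z)/48}\le Ce^{-\gamma z/48}.\]
The lemma follows with $\theta_0=\gamma/96$. \qed

\subsection{Proof of Lemma~\ref{lem:predict}}

Write $b_i=b_i(u^*)$, which is $\cG$-measurable. Put
\[B=\sum_{i\notin H}b_ic_i,\qquad D=\sum_{i\notin H}b_id_i.\]
We will see that $A$ is close to $B$, that $D$ controls the fluctuations of $B$, and that $D$ is small.

We apply Lemma~\ref{lem:balance} twice. It is uniform in $u$, so it may be evaluated at the random point $u^*$. For fixed $H$, apply it to $\pi$ and the path $b_i(u)\one\{i\notin H\}$. For fixed $x$, apply it to the uniform distribution of $H$ and the path $b_i(u)c_i(x)$; the centered spins of that distribution are $\one\{i\in H\}-1/2$. This gives
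\[|D|\le\gamma B+Z_1,\qquad|A-B|\le\gamma(A+B)+2Z_2,\]
where $Z_1,Z_2\ge0$ and $\E e^{\theta_0Z_1},\E e^{\theta_0Z_2}\le C$. The second inequality implies $B\le2A+3Z_2$. Therefore
\[\max(|D|,|A-B|)\le W:=4\gamma A+Z_3,\qquad\text{where }Z_3=Z_1+3Z_2.\]

Write $\hE$ for expectation given $\cG$, and $\tilde V=V-\hE V$. If $|V|\le W$, then Jensen's inequality gives, for every real $s$,
\begin{equation}\label{eq:center}
\hE e^{s\tilde V}\le e^{|s|\hE W}\,\hE e^{|s|W}\le\hE e^{2|s|W}.
\end{equation}
This applies to $V=D$ and to $V=A-B$. Next put
\[G_\pm=\sum_{i\notin H:\ x_i=\pm1}b_ip_i.\]
Given $\cG$, the index sets and the weights are fixed. So $G_+$ and $G_-$ are increasing functions of $x_H$, whose conditional law is a ferromagnet. Moreover
\[\tilde B=\tilde G_--\tilde G_+,\qquad\tilde D=-\tilde G_--\tilde G_+.\]
By the FKG inequality, $\hE e^{s\tilde G_+}\cdot\hE e^{s\tilde G_-}\le\hE e^{-s\tilde D}$ for every real $s$. Both factors on the left are at least $1$. Hence each is at most $\hE e^{2|s|W}$.

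Let $\theta=\theta_0/72$ and $\Phi=\hE e^{\theta|\tilde A|}$. Apply H\"older's inequality to the three terms of $\tilde A=(\tilde A-\tilde B)+\tilde G_--\tilde G_+$. This gives $\hE e^{\pm\theta\tilde A}\le\hE e^{6\theta W}$, so $\Phi\le2\,\hE e^{6\theta W}$. Since $\hE A\le\rho$, we have $W\le4\gamma\rho+4\gamma|\tilde A|+Z_3$. Using $48\gamma\le1/4$ and the Cauchy--Schwarz inequality,
\[\Phi\le2e^{\theta\rho/8}\,\Phi^{1/2}\big(\hE e^{12\theta Z_3}\big)^{1/2}.\]
As $\Phi$ is finite, $\Phi\le4e^{\theta\rho/4}\,\hE e^{12\theta Z_3}$. Take expectations, and note that
\[\E e^{12\theta Z_3}\le\big(\E e^{24\theta Z_1}\,\E e^{72\theta Z_2}\big)^{1/2}\le C.\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Write $f=\sign(\min_jS_j)$, and choose $U$ so that $U|S_j|>1$ on $X$ for all $j$. For each $j$, let $u_j>0$ be the value $u^*$ of Lemma~\ref{lem:predict} for the path $b_i(u)=\clip(u\,\partial_iS_j)^2$. Put
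\[\ell_j=u_jS_j,\qquad m=\min_j\ell_j,\qquad g_H=\clip(m).\]
Where $x_{H^c}$ has probability zero, put $g_H=f$. Then $fg_H\ge0$.

Given $\cG$, the $\ell_j$ are affine functions of $x_H$, and the law of $x_H$ is a ferromagnet. We apply Lemmas~\ref{lem:fixed} and~\ref{lem:exp} to this law and then average. The sums defining $M_j$ and $N_j$ now run over $i\in H$, so $N_j$ is exactly the variable $A$ of Lemma~\ref{lem:predict}. Write $\tilde N_j=N_j-\E[N_j\mid\cG]$.

We use the inequality $\E\max_jV_j\le\ln\sum_j\E e^{V_j}$ twice. With Lemma~\ref{lem:predict} and $\rho\ge L$, it gives
\[\E\max_jN_j\le\rho+\E\max_j|\tilde N_j|\le\rho+\rho/4+\theta^{-1}\ln(Ck)\le C\rho.\]
With Lemma~\ref{lem:exp}, applied to both signs of each $M_j$, it gives
\[\E\max_j\big(|M_j|-2sN_j\big)\le\frac{\ln(2k)}s\qquad\text{for }0<s\le1/4.\]
Taking $s=\frac14\sqrt{L/\rho}$ yields $\E\max_j|M_j|\le C\sqrt{\rho L}$. The first part of Lemma~\ref{lem:fixed} now gives the bound on $\E_H\sum_{i\in H}\cE_i(g_H)$.

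Suppose that $g_H(x)\ne f(x)$, so that $|m(x)|<1$. For $j=J(x)$, the choice of $U$ forces $u_j<U$, and hence $\E[N_j\mid\cG]=\rho$. So either $N_J\ge\rho/2$, or $|\tilde N_j|>\rho/2$ for some $j$. By the second part of Lemma~\ref{lem:fixed} and by Lemma~\ref{lem:predict},
\[\Pr[g_H\ne f]\le\frac{32}\rho\,\E\max_j|M_j|+Cke^{-\theta\rho/4}.\]
The first term is at most $C\sqrt{L/\rho}$. If $\rho\ge8L/\theta$, the second is at most $Ce^{-\theta\rho/8}\le C/\sqrt\rho$. If $\rho<8L/\theta$, the claimed bound is trivial. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

If $\kappa=0$, take $\omega=\Lambda=H$ and $g=g_H$. Now let $\kappa>0$. Adding a multiple of the identity to $\Gamma$ does not change $\pi$, so assume $0\preceq\Gamma\preceq\kappa I$.

The minimum of the densities of $N(1,1/\kappa)$ and $N(-1,1/\kappa)$ has integral $\eta$. So there are probability measures $\zeta_0,\zeta_1,\zeta_{-1}$ with $N(\pm1,1/\kappa)=\eta\zeta_0+(1-\eta)\zeta_{\pm1}$. Let $\Xi$ contain each site independently with probability $\eta$, independently of $x$. Draw $\xi_i\sim\zeta_0$ for $i\in\Xi$ and $\xi_i\sim\zeta_{x_i}$ for $i\notin\Xi$, independently. Given $x$, the vector $\xi$ has law $N(x,I/\kappa)$. With a fresh standard Gaussian vector $\xi'$, put
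\[Y=\Gamma\xi+(\Gamma-\Gamma^2/\kappa)^{1/2}\xi'.\]
Given $x$, the vector $Y$ has law $N(\Gamma x,\Gamma)$. Its density with respect to $N(0,\Gamma)$ is $\exp(Y^Tx-\frac12x^T\Gamma x)$. So the law of $x$ given $Y$ is proportional to $\pi_0(x)e^{Y^Tx}$, which is a ferromagnet.

Let $H$ be uniform and independent of everything so far. Let $g$ be the function $g_H$ constructed in Proposition~\ref{prop:smooth} for the law of $x$ given $Y$. Put $\omega=(\Xi,H,Y)$ and $\Lambda=\Xi\cap H$.

Property (i) is immediate. Given $\Xi$ and $H$, the law of $Y$ depends on $x$ only through $x_{\Xi^c}$. Since $\Xi^c\subseteq\Lambda^c$, Bayes' rule gives (ii). The first bound in (iii) is Proposition~\ref{prop:smooth}, averaged over $Y$. For the second, $\Lambda\subseteq H$ and the law of total variance give
\[\E\big[\one\{i\in\Lambda\}\Var(g(x)\mid x_{-i},\Xi,H,Y)\big]\le\E\big[\one\{i\in H\}\Var(g(x)\mid x_{-i},H,Y)\big].\]
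Sum over $i$ and apply Proposition~\ref{prop:smooth} again. \qed

\subsection{Proof of Lemma~\ref{lem:path}}

Put $h_r=g-\E_\mu[g\mid x_{-i_r}]$, and let $\sigma^2=\sum_r\E_\mu h_r^2=\sum_r\cE^\mu_{i_r}(g)$. The states $X^{r-1}$ and $X^r$ agree outside $i_r$, so $g(X^r)-g(X^{r-1})=h_r(X^r)-h_r(X^{r-1})$. Hence
\[g(X^s)-g(X^0)=F_s-B_0+B_s,\qquad\text{where }F_s=\sum_{r\le s}h_r(X^r),\quad B_s=\sum_{s<r\le t}h_r(X^{r-1}).\]
Every $X^r$ has law $\mu$, and $F_s$ is a martingale with $\E F_t^2=\sigma^2$. By reversibility, given $X^r,\ldots,X^t$, the state $X^{r-1}$ is distributed as an update of $X^r$ at $i_r$. So $B_s$ is a martingale in reversed time, with $\E B_0^2=\sigma^2$. By Doob's inequality, $\max_s|g(X^s)-g(X^0)|$ has $L^2$ norm at most $2\sigma+\sigma+2\sigma$. \qed

\section{Proofs from Section~\ref{sec:learn}}\label{app:sep}

\subsection{Proof of Theorem~\ref{thm:sep}}

Let $a=n^{-1/4}$ and $z=2\ln(1+1/a)$. Draw $y\in[-1,1]$ with density
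\[w(y)=\frac1{z(|y|+a)}\ge\frac1{2z},\]
and then draw independent spins of mean $y$. Let $\pi$ be the law of the spins, and let $|x|$ be the number of positive spins. Then $\pi(x)$ depends only on $|x|$, and is log-convex in $|x|$ by the Cauchy--Schwarz inequality. Hence $\pi$ is a ferromagnet. Write $\cE(h)=\sum_i\cE_i(h)=2n\langle h,(I-P)h\rangle$. \medskip

\noindent{\bf Part (b)}: Let $V_r$ be the span of the functions $\phi(|x|)\prod_{i\in I}x_i$, with $\phi$ arbitrary and $|I|<r$. Its dimension is at most $(n+1)^r$. If $h\perp V_r$, then on every layer $h$ is orthogonal to all polynomials of degree below $r$. The same therefore holds under the product law given $y$. The Fourier expansion for that law gives
\[\sum_i\E\big[\Var(h\mid x_{-i},y)\,\big|\,y\big]\ge r\,\E[h^2\mid y].\]
Averaging over $y$ and using the law of total variance, we get $\cE(h)\ge r\|h\|_2^2$. By the min-max principle, at most $(n+1)^r$ eigenvalues of $P$ exceed $1-r/(2n)$. For $r\ge2$, apply Corollary~\ref{cor:spec} with $K=r/2$. The case $r=1$ is trivial. \medskip

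\noindent{\bf Part (a)}: The space $V_1$ of symmetric functions is invariant under $P$, and $\cE(h)\ge\|h\|_2^2$ on its orthogonal complement. It remains to treat $h=\phi(|x|)$. A uniform $y$ would make $|x|$ uniform on $\{0,\ldots,n\}$. So the lower bound on $w$ shows that every layer has mass at least $1/(z(n+1))$. An edge $\{x,x'\}$ contributes at least $\frac12\min(\pi(x),\pi(x'))(h(x)-h(x'))^2$ to $\cE(h)$. The number of edges between two consecutive layers is at least the size of either layer. Therefore
\[\cE(h)\ge\frac1{2z(n+1)}\sum_{j<n}\big(\phi(j+1)-\phi(j)\big)^2\ge\frac{\Var(h)}{2zn(n+1)}.\]
So $P$ has an inverse polynomial spectral gap. Since $\ln(1/\min_x\pi(x))=O(n)$, the mixing time is polynomial. \medskip

\noindent{\bf Part (c)}: Suppose that $q$ has degree at most $n^{1/40}-1$ and $\|q-\Maj\|_1\le1/4$. Then $Q(y)=\E[q\mid y]$ is a polynomial of no larger degree, and $\int_{-1}^1|Q|\le2z\,\E|q|\le4z$. So an antiderivative of $Q$ has degree at most $n^{1/40}$ and is bounded by $4z$ on $[-1,1]$. Markov's inequality for polynomials states that $\|F'\|_\infty\le(\deg F)^2\|F\|_\infty$ on $[-1,1]$. Applying it twice gives $|Q'|\le4zn^{1/10}$.

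Consequently, uniformly for $y\in[a,\sqrt a]$,
\[|Q(y)-Q(-y)|\le8z\,n^{1/10-1/8}=o(1).\]
On the same range, Hoeffding's inequality shows that $\Maj$ has mean $1-o(1)$ at bias $y$, and mean $-1+o(1)$ at bias $-y$. Hence
\[\|q-\Maj\|_1\ge\int_{-1}^1\big|Q(y)-\E[\Maj\mid y]\big|\,w(y)\,dy\ge(2-o(1))\int_a^{\sqrt a}w(y)\,dy=\frac12-o(1).\]
This is a contradiction for large $n$. \qed

\end{document}
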